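# Oracle $L^1$ Rates for Bayesian Estimation with Dirichlet Mixtures of Heavy-Tailed Super-Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Dirichlet process location mixtures on $\mathbb R^d$ with a deterministic bandwidth and a base measure with polynomial tails. The kernel is infinitely divisible and super-smooth, with tails of order $|x|^{-d-r}$; non-Gaussian isotropic stable and Student's $t$ kernels are examples. We prove that the posterior satisfies an $L^1$ oracle inequality, up to a power of $\log n$, at *every* true density. At a fixed bandwidth, the bound is locally minimax, up to logarithms, at every mixture having a moment of positive order. We then determine which tail conditions on the mixing distribution allow a nearly parametric $L^1$ rate. On the line, a first moment suffices if $r\ge1$, although the Hellinger rate is then polynomially slower, whereas stretched exponential tails are necessary if $r<1$. The oracle inequality fails for the Gaussian kernel, and it can fail if the bandwidth is given a prior.

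## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f_0$, and let the prior be the convolution of a kernel with a Dirichlet process, as proposed by Ferguson [6] and Lo [13]. A basic question is when the Bayes estimator has a *nearly parametric* $L^1$ error, that is, $n^{-1/2}$ times a power of $\log n$, and how the answer depends on the kernel. Ghosal and van der Vaart [8] obtained such a rate for normal mixtures. Scricciolo [18, 19] did so for other super-smooth kernels, including in [19] location-scale mixtures of symmetric stable laws. These results require the true mixing distribution to have exponentially small tails. In [19] this condition is regarded as apparently unavoidable for the finite approximation on which the proof rests. The $L^1$ bound is deduced from a Hellinger bound, and under polynomial tails this route loses a power of $n$. For instance, the Hellinger rate of Zhang [23] for maximum likelihood in normal mixtures with a $p$th moment is $n^{-p/(2p+2)}$, up to logarithms. See also Naulet and Rousseau [16] for tail-dependent posterior rates.

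Heavy tails are known to cost much less in $L^1$ itself. The stochastic error of a kernel estimator is governed by $\int\sqrt{f_0}$, see Devroye and Györfi [4]. The minimum distance estimators of Yatracos [22] pay for misspecification only through the $L^1$ distance from the model. It is not evident that a posterior can do either, since it concentrates around a Kullback–Leibler projection, see Kleijn and van der Vaart [12]. Baraud [1] obtains total variation oracle inequalities by replacing the likelihood, and Nguyen et al. [17] obtain fast $L^2$ rates for location mixtures by least squares. Posterior contraction in norms not controlled by Hellinger testing has been studied by Giné and Nickl [9], Castillo [2] and Hoffmann et al. [11], with emphasis on the supremum norm. We know of no earlier $L^1$ oracle inequality for the ordinary posterior of a Dirichlet process mixture.

Our main result is such an inequality. It concerns infinitely divisible super-smooth kernels with polynomial tails of index $r$, a deterministic bandwidth, and a base measure with polynomial tails. Nothing is assumed about $f_0$. Up to logarithms, the risk is at most the $L^1$ approximation error of the model plus the stochastic error of a kernel estimator. The same bound holds for the nonparametric maximum likelihood estimator, and it deteriorates only linearly under adversarial corruption of the sample.

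The inequality settles, for these priors, the question about tails raised by [19]. On the line, tails of exponential type are indeed necessary for a nearly parametric rate in Hellinger distance, and also in $L^1$ when $r<1$. For $r\ge1$, hence from the Cauchy kernel onwards, a first moment is enough in $L^1$. The kernel also matters in a second way: with the Gaussian kernel, the oracle inequality fails by a power of $n$.

The proof of the inequality uses neither tests nor a global finite approximation of $f_0$. We show that a posterior draw nearly maximizes the likelihood in every window of logarithmic size separately. We then show that errors in different windows interact weakly, although the kernel has long range. In Sect. 2 we state the assumptions and prove the theorems. The lemmas, of which Lemma 3 is the central one, are in the Appendix.

## 2 Main Results

We write $|x|$ for the maximum norm on $\mathbb R^d$, $\Phi_K(t)=\int e^{i\langle t,x\rangle}K(x)\,\mathrm dx$ for the Fourier transform, and $d_{\mathrm H}(f,g)=\|\sqrt f-\sqrt g\|_2$. The letters $c,C$ denote positive constants that may change from line to line. The model is
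$$f_{F,\sigma}:=F*K_\sigma,\qquad K_\sigma(x):=\sigma^{-d}K(x/\sigma),\qquad F\sim D_\alpha,$$
where $D_\alpha$ is the Dirichlet process with base measure $\alpha$. The bandwidth $\sigma$ is deterministic and may depend on $n$. We put $f_\xi:=\xi*K$ for any finite measure $\xi$. The assumptions are as follows.

(A) The density $K$ is infinitely divisible and, for constants $c,\gamma,r>0$,
$$|\Phi_K(t)|\lesssim e^{-c|t|^\gamma}\qquad\text{and}\qquad K(x)\asymp w(x):=(1+|x|)^{-d-r}.\tag{1}$$

(B) The measure $\alpha$ has a density $\alpha'(\theta)\asymp(1+|\theta|)^{-b}$, for some $b>d$.

*Remark 1* Assumption (A) holds for the isotropic stable density of index $0<r<2$, with $\Phi_K(t)=e^{-\|t\|_2^r}$. It also holds for Student's $t$ density with any number $r>0$ of degrees of freedom, whose infinite divisibility follows from Grosswald [10].

Define
$$\mathscr R_n(f_0):=\mathbb E_{f_0}\int\|f_{F,\sigma}-f_0\|_1\,\mathrm d\Pi(F\mid X_1,\dots,X_n),\qquad V_m(f):=\int\min\{f,(f/m)^{1/2}\}.$$
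The quantity $\mathscr R_n(f_0)$ bounds the $L^1$ risk of the Bayes estimator by convexity, and it is a posterior contraction rate by Markov's inequality. Note that $V_m(f)\le m^{-1/2}\int\sqrt f$.

**Theorem 1** *Assume* (A) *and* (B)*, and fix $q\ge1$. There are constants $C,\kappa$, depending only on $K,\alpha,q$, such that, for all $n\ge3$, all $\sigma\in[n^{-q},n^q]$ and every density $f_0$,*
$$\mathscr R_n(f_0)\le C(\log n)^\kappa\Big\{\inf_{F_*}\|f_{F_*,\sigma}-f_0\|_1+V_{n\sigma^d}(f_0)\Big\},\tag{2}$$
*where the infimum is over probability measures on $[-n^q,n^q]^d$. The same bound holds for the $L^1$ risk of $f_{\hat F,\sigma}$, where $\hat F$ maximizes the likelihood over all probability measures. If up to $\varepsilon n$ observations are replaced arbitrarily, both bounds hold with $\varepsilon$ added inside the braces.*

*Proof* Throughout the paper, $\Lambda$ denotes a quantity of the form $C(\log n)^C$, which may change from line to line. We let $L$ be an even integer of order $(\log n)^{\kappa_0}$, with $\kappa_0$ a sufficiently large constant. The constants in $\Lambda$ and in $\lesssim$ do not depend on $\kappa_0$.

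Fix $F_*$. Dividing the observations by $\sigma$, we may assume that $\sigma=1$. Then $F_*$ is supported in $[-n^{2q},n^{2q}]^d$. The rescaled base measure has the same total mass and satisfies
$$\alpha'(\theta)\ge(n+|\theta|)^{-C}.\tag{3}$$
Put $f_*:=f_{F_*}$, and let $P_0,P_*,P_n$ be the laws with densities $f_0,f_*$ and the empirical measure. The function $x\mapsto\min\{x,(\rho x)^{1/2}\}$ is nondecreasing and 1-Lipschitz, and $f_*\le\|K\|_\infty$. Therefore
$$n^{-1/2}\lesssim V_n(f_*)\le V_n(f_0)+\|f_*-f_0\|_1.\tag{4}$$
In particular, it suffices to consider large $n$.

We pass to a Poisson likelihood with a gamma prior, as in Lo and Weng [14]. For a finite measure $\xi$ with total mass $\|\xi\|$, let
$$\ell(\xi):=\sum_{i=1}^n\log f_\xi(X_i)-n\|\xi\|.$$
Let $\Pi_n$ have density proportional to $e^{\ell}$ with respect to the law of the gamma process with shape measure $\alpha$ and unit rate. Under the gamma law, $\|\xi\|$ and $F=\xi/\|\xi\|\sim D_\alpha$ are independent, and $e^\ell$ factorizes in these two variables. Under $\Pi_n$, therefore, $F$ has the posterior distribution, and $\|\xi\|$ is gamma with shape $n+\|\alpha\|$ and rate $n+1$. Hence $\int|\|\xi\|-1|\,\mathrm d\Pi_n\lesssim n^{-1/2}$.

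For $z\in L\mathbb Z^d$, put $W_z:=z+[-L,L]^d$ and $N_z:=L^{d+1}\log(n+|z|)$. We claim that, whatever the data, with $\Pi_n$-probability $1-O(1/n)$,
$$\ell(\xi')\le\ell(\xi)+N_z\quad\text{for all }z\text{ and all finite measures }\xi'\text{ equal to }\xi\text{ outside }W_z.\tag{5}$$
Fix $z$ and condition on the restriction $\xi_{\rm out}$ of $\xi$ to $W_z^c$. Let $\ell^*$ be the supremum of $\ell(\xi_{\rm out}+\eta)$ over measures $\eta$ on $W_z$. The derivative of $s\mapsto\ell(\xi_{\rm out}+s\eta)$ is at most $n/s-n\|\eta\|$, so the supremum may be restricted to $\|\eta\|\le1$. Choose such an $\eta^*$ with value at least $\ell^*-1$.

The gamma process has independent increments. By Lemma 2 applied to $\eta^*$, the conditional prior probability of $\{\ell(\xi)\ge\ell^*-C\}$ is at least $\exp\{-\Lambda L^d\log(n+|z|)\}$. Consequently,
$$\Pi_n\big(\ell(\xi)<\ell^*-N_z\mid\xi_{\rm out}\big)\le\exp\{C-N_z+\Lambda L^d\log(n+|z|)\}\le(n+|z|)^{-d-1}.$$
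Summing over $z$ proves the claim.

Partition $\mathbb R^d$ into the unit cubes $I=j+[0,1)^d$, $j\in\mathbb Z^d$, and let
$$\Delta_I:=\sup\Big\{\Big|\int_I h\,\mathrm d(P_n-P_*)\Big|:\ \|h\|_{C^d(I)}\le1\Big\}.\tag{6}$$
By Lemma 3, property (5) implies
$$\|f_\xi-f_*\|_1\le(\log n)^\kappa\Big\{\sum_I\Delta_I+V_n(f_*)+\big|\|\xi\|-1\big|\Big\}.\tag{7}$$
It remains to bound $\mathbb E\Delta_I$. With $P_0$ in place of $P_*$, the supremum in (6) is at most $P_n(I)+P_0(I)$. It is also at most a constant times the norm of $(P_n-P_0)|_I$ in the dual of the Sobolev space $H^d(I)$. This dual is a Hilbert space in which point masses have bounded norm, so that norm has second moment $O(P_0(I)/n)$. Thus
$$\mathbb E\Delta_I\lesssim\int_I|f_0-f_*|+\min\{P_0(I),(P_0(I)/n)^{1/2}\}.$$
We may replace $P_0(I)$ by $P_*(I)$, at the cost of doubling the first term. By (1), $f_*\asymp P_*(I)$ on $I$. Hence $\sum_I\mathbb E\Delta_I\lesssim\|f_0-f_*\|_1+V_n(f_*)$. Since $\|f_F-f_\xi\|_1=|\|\xi\|-1|$, inequality (2) follows from (4) and (7).

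A maximum likelihood estimator $\hat F$ maximizes $\ell$ over all finite measures, so it satisfies (5). Finally, the claim and Lemma 3 hold for arbitrary data, and replacing $\varepsilon n$ observations increases $\sum_I\Delta_I$ by at most $2\varepsilon$. ∎

The next result shows that the term $V_n(f_0)$ is the right one at each mixture separately.

**Theorem 2** *Assume* (A) *and* (B)*, and let $\sigma=1$. For a mixture $f_0=f_{F_0}$, let $\mathscr N:=\{f_F:\ f_0/2\le f_F\le2f_0\}$. Then*
$$\inf_{\hat f}\sup_{f\in\mathscr N}\mathbb E_f\|\hat f-f\|_1\ge c\,V_n(f_0),$$
*with $c$ depending only on $K$. If $f_0$ has a finite moment of some positive order, then $\sup_{f\in\mathscr N}\mathscr R_n(f)=O((\log n)^\kappa V_n(f_0))$ for some $\kappa$.*

*Proof* In Lemma 4, take $F_\circ=F_0$ and $a_j=c\min\{f_0(\theta_j),(f_0(\theta_j)/n)^{1/2}\}$. By (10) in the Appendix, $f_0\asymp f_0(\theta_j)$ on the lattice cube centered at $\theta_j$. A large enough finite set of lattice points therefore gives $\sum_ja_j\asymp cV_n(f_0)$. The added components have total density $\lesssim c\,w*f_0\lesssim cf_0$. For small $c$, all the alternatives lie in $\mathscr N$, which proves the lower bound.

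For $f_F\in\mathscr N$, we have $F(|\theta|>t)\lesssim\int_{|x|>t-1}f_F\le2P_0(|x|>t-1)$. For large $q$, the infimum in (2) is thus $O(1/n)$, uniformly on $\mathscr N$. Also $V_n(f_F)\le2V_n(f_0)$, so Theorem 1 applies. ∎

We now return to the densities studied in [19]. Suppose that $P_0(|x|>t)\lesssim t^{-a}(\log t)^C$ for $t\ge2$, with $0<a\le d$. Apply the Cauchy–Schwarz inequality on the dyadic shells inside radius $m^{1/(a+d)}$, and bound the integrand of $V_m(f_0)$ by $f_0$ outside. This gives
$$V_m(f_0)\lesssim m^{-a/(a+d)}(\log m)^{C}.\tag{8}$$

**Corollary 1** *Let $K$ be the isotropic stable density of index $0<r<2$, and assume* (B)*. Let $f_0=\int K_s(\cdot-\theta)\,\mathrm dH_0(\theta,s)$, where, for some $c,\gamma_0,p>0$ and all $t>0$,*
$$H_0(s<t)\lesssim e^{-ct^{-\gamma_0}},\qquad H_0(|\theta|+s>t)\lesssim t^{-p}.$$
*With $\sigma=(\log n)^{-2/\gamma_0}$ and $a:=\min\{p,r,d\}$, we have, for some $\kappa$,*
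$$\mathscr R_n(f_0)=O\big(n^{-a/(a+d)}(\log n)^\kappa\big).$$
*In particular, the rate is nearly parametric if $d=1$, $r\ge1$ and $p\ge1$.*

*Proof* Let $Z\sim K$ be independent of $(\theta,s)\sim H_0$, and let $F$ be the law of $\theta+(s^r-\sigma^r)_+^{1/r}Z$. By stability, $\|f_{F,\sigma}-f_0\|_1\le2H_0(s<\sigma)\lesssim1/n$. The tails of both $F$ and $P_0$ at $t\ge2$ are at most
$$\Pr(|\theta|+s|Z|>t)\lesssim t^{-p}+\mathbb E\min\{1,(s/t)^r\}\lesssim t^{-\min\{p,r\}}\log t.$$
Truncate $F$ at $n^q$ for a large $q$, and apply (2) and (8). ∎

*Remark 2* Compared with Theorem 1 of [19], the true location and scale need not be independent, and polynomial tails replace exponential tails for the location and bounded support for the scale. The prior, however, is different: the bandwidth is deterministic and $\alpha$ has polynomial tails.

We can now say exactly which tails permit a nearly parametric rate. For a nonincreasing function $\Psi:[0,\infty)\to(0,1]$, let
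$$\mathscr M_\Psi:=\{f_F:\ F(|\theta|>t)\le\Psi(t)\text{ for all }t\}.$$

**Theorem 3** *Assume* (A) *and* (B)*, and let $\sigma=1$.*

(i) *If $r\ge d$, the minimax $L^1$ risk over $\mathscr M_\Psi$ is nearly parametric if and only if $\Psi(t)=O(t^{-d}(\log t)^C)$ for some $C$.*

(ii) *If $r<d$, it is nearly parametric if and only if $\Psi(t)=O(e^{-t^c})$ for some $c>0$.*

(iii) *For every $r$, the minimax Hellinger risk over $\mathscr M_\Psi$ is nearly parametric if and only if $\Psi(t)=O(e^{-t^c})$ for some $c>0$.*

*In each case, when the condition holds, the Bayes estimator attains a nearly parametric rate uniformly over $\mathscr M_\Psi$.*

*Proof* Sufficiency in (i) follows from (2) and (8) with $a=d$.

For sufficiency in (ii) and (iii), replace $F_0$ by its renormalized restriction to a cube of side $(\log n)^C$. For large $C$, this changes the law of the sample by $O(1/n)$ in total variation. Apply Lemma 2 on this cube, and require in addition that the gamma process have mass at most $1/n$ outside it. We obtain $\Pi(f_F\ge(1-C/n)f_0)\ge e^{-\Lambda}$. Lemma 5 then applies with $m$ a power of $\log n$ and $E$ the whole sample space. Convexity of $d_{\mathrm H}^2$ gives the result for the Bayes estimator.

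For necessity, let $t$ be large. In Lemma 4, take $F_\circ=\delta_0$ and the lattice points with $t/2\le|\theta_j|\le t-1$, whose number is of order $t^d$. Take
$$a_j=a:=c\min\big\{t^{-d}\Psi(t),\ \max\{1/n,(t^{-d-r}/n)^{1/2}\}\big\}.$$
For small $c$, the alternatives belong to $\mathscr M_\Psi$. The set $U$ of that lemma has mass $O(t^{-r}+at^d)$ under each of them. When the second term attains the minimum defining $a$, we have $(at^d)^2/(t^{-r}+at^d)\gtrsim t^d/n$. The minimax $L^1$ and Hellinger risks are therefore at least constant multiples of
$$\min\Big\{\Psi(t),\ \max\Big\{\frac{t^d}{n},\Big(\frac{t^{d-r}}n\Big)^{1/2}\Big\}\Big\}\qquad\text{and}\qquad\min\Big\{\Psi(t),\Big(\frac{t^d}n\Big)^{1/2}\Big\},\tag{9}$$
respectively.

Suppose that the risk is $O(n^{-1/2}(\log n)^\kappa)$. In case (i), take $t_n^d=n^{1/2}(\log n)^{\kappa+1}$. Then (9) forces $\Psi(t_n)\lesssim t_n^{-d}(\log t_n)^{2\kappa+1}$. In cases (ii) and (iii), take $t_n=(\log n)^C$ with $C$ large. Then (9) forces $\Psi(t_n)\le n^{-1/3}=\exp(-t_n^{1/C}/3)$ for large $n$. Since $t_{n+1}/t_n\to1$ and $\Psi$ is monotone, the stated conditions follow. ∎

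*Remark 3* For $\Psi(t)=\min\{1,t^{-p}\}$, take $t=n^{1/(p+d)}$, or $t$ constant, in (9). Together with (2) and (8), this shows that $n^{-a/(a+d)}$, with $a=\min\{p,r,d\}$, is the minimax $L^1$ rate up to logarithms whenever $r\ge\min\{p,d\}$. The posterior attains it without knowledge of $p$. When $r<\min\{p,d\}$, (9) gives the lower bound $n^{-p/(2p+d-r)}$, and we do not determine the exact exponent over this class.

Finally, we show that the restrictions on the kernel and on the bandwidth in Theorem 1 cannot simply be removed.

**Theorem 4** *Let $d=1$ and assume* (B).

(i) *Let $K$ be the standard normal density and $\sigma=1$. There are densities $f_{0,n}$ for which the expression in braces in* (2) *is $O(n^{-1/4})$, while $\mathscr R_n(f_{0,n})\gtrsim n^{-1/4+1/400}$.*

(ii) *Let $K$ be the Cauchy density, and let $\sigma$ have the uniform prior on $\{1,2\}$, independently of $F$. There are mixtures $f_{0,n}=f_{F_n,1}$ for which the expression in braces in* (2) *at $\sigma=1$ is $O(n^{-1/2}\log n)$, while the joint posterior has $\mathscr R_n(f_{0,n})\gtrsim n^{-9/20}$.*

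*Proof* (i) Define $a>0$ by $\varepsilon:=n^{-1/4}=e^{-a^2}$, and let $f_0:=(1-\varepsilon)K+\varepsilon1_{[a,a+1]}$. The expression in braces is $O(\varepsilon)$. Put
$$u_F(x):=\frac{f_F(x)}{K(x)}=\int e^{\theta x-\theta^2/2}\,\mathrm dF(\theta),\qquad\mathcal L(F):=\int f_0\log u_F.$$
Let $F_1:=(1-p)\delta_0+p\delta_{a/2}$, with $p=c_1\varepsilon^{7/8}$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get $\int K\log u_{F_1}\ge-p^2e^{a^2/4}$. On $[a,a+1]$, we have $\log u_{F_1}\gtrsim pe^{3a^2/8}$. Hence $\mathcal L(F_1)\gtrsim\varepsilon^{3/2}$ for small $c_1$.

The same bound holds for every $F$ that gives the $1/n$-neighborhoods of $0$ and $a/2$ at least $1-3/n$ times their $F_1$-masses. By the gamma computation in the proof of Lemma 2, such $F$ have prior probability at least $n^{-C}$.

Now suppose that $\|f_F-K\|_1\le\delta:=\varepsilon^{0.99}$. Then $|\Phi_F(t)-1|\lesssim\delta$ for $|t|\le1$. Averaging the real part over $t$, and taking the imaginary part at $t=1$, we get
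$$\int\min\{\theta^2,1\}\,\mathrm dF+\Big|\int_{|\theta|\le1}\theta\,\mathrm dF\Big|\lesssim\delta.$$
Split $u_F$ into three parts.

- The range $|\theta|\le1$ contributes $1+O(\varepsilon^{0.99-o(1)})$ on $[a,2a]$.
- The remaining $\theta\le0.8a$ contribute at most $C\delta e^{0.48a^2+a}=\varepsilon^{0.51-o(1)}$ on $[a,a+1]$.
- Let $y$ be the contribution of $\theta>0.8a$ at $x=a+1$. This part is at most $y$ on $[a,a+1]$, and at least $y\varepsilon^{-0.16}$ on $[1.2a+1,1.2a+2]$.

The last interval has $K$-mass $\varepsilon^{0.72+o(1)}$. If $y>\varepsilon^{0.51}$, it follows that
$$d_{\mathrm H}^2(f_F,K)\ge\varepsilon^{0.72+o(1)}\min\{y^2\varepsilon^{-0.32},y\varepsilon^{-0.16}\}\ge2\varepsilon y.$$
Whatever the value of $y$, therefore,
$$\mathcal L(F)\le\varepsilon\big(\varepsilon^{0.51-o(1)}+y\big)-(1-\varepsilon)d_{\mathrm H}^2(f_F,K)\le\varepsilon^{1.51-o(1)}.$$

All the measures considered satisfy $F([-1,1])\ge1/2$. For them, $|(\log u_F)'(x)|=|\mathbb E[\theta\mid x]|\lesssim1+|x|$, by Jensen's inequality and the identity $\mathbb E[e^{(x-\theta)^2/2}\mid x]=1/(\sqrt{2\pi}f_F(x))$. Integration by parts gives, uniformly in these $F$,
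$$|(P_n-P_0)\log u_F|\lesssim\int(1+|x|)\,\big|(P_n-P_0)(-\infty,x]\big|\,\mathrm dx=O_P(n^{-1/2}).$$
The posterior mass of $\{\|f_F-K\|_1\le\delta\}$ is thus at most $n^C\exp\{-cn^{5/8}+O_P(n^{1/2})\}$, which tends to zero in probability. As $\|f_0-K\|_1\le2\varepsilon=o(\delta)$, part (i) follows.

(ii) Let $\varepsilon:=n^{-9/20}$ and $f_0:=(1-\varepsilon)K_2+\varepsilon K$. Since $K_2=K*K$, this is a mixture with bandwidth 1, and the expression in braces is $O(n^{-1/2}\log n)$.

We have $f_0/K_2=1+O(\varepsilon)$, so $\log(f_0/K_2)$ has mean and variance $O(\varepsilon^2)$ under $P_0$. Moreover, $f_{F,2}\ge(1-C/n)K_2$ with prior probability at least $n^{-C}$. Lemma 5 therefore applies with $m=Cn\varepsilon^2\asymp n^{1/10}$, on an event of probability tending to one. The posterior concentrates on pairs $(F,\sigma)$ such that $\|f_{F,\sigma}-f_0\|_1\lesssim n^{-2/5}$ and $F$ gives mass at least $1-1/n$ to $k=\lceil2m\rceil$ points.

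We exclude $\sigma=1$ with a moment matrix argument, in the manner of Ma et al. [15]. If $F'$ has at most $k$ atoms, the matrix $(\Phi_{F'}((i-j)/k))_{0\le i,j\le k}$ is singular. The matrix $(e^{-|i-j|/k})$ has least eigenvalue at least $(1-e^{-1/k})/(1+e^{-1/k})\gtrsim1/k$. Hence
$$\|f_{F',1}-K_2\|_1\gtrsim\sup_{|t|\le1}|\Phi_{F'}(t)-e^{-|t|}|\gtrsim k^{-2}\asymp n^{-1/5}.$$
So the posterior selects $\sigma=2$. Comparing Fourier transforms at $t=\log2$ shows that $\|f_{F,2}-f_0\|_1\ge\varepsilon/4$ for every $F$. ∎

*Remark 4* The bandwidth can nevertheless be chosen from the data. Compute the Bayes estimators on half of the sample, for all dyadic $\sigma\in[n^{-q},n^q]$. Then select one on the other half by the minimum distance method of Devroye and Lugosi [5, Chap. 6]. The selection costs a factor 3 and a term $O((\log\log n/n)^{1/2})$, so the result satisfies (2) at the best dyadic $\sigma$. Our theorems do not cover the prior of [19], with a second Dirichlet process on the scale, and we have not optimized $\kappa$.

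## Appendix

Assumption (A) is in force, and $n$ is large. The weight $w$ satisfies $w(x)w(y)\le w(x+y)$ and $w*w\asymp w$. Thus every $f=f_\xi$ satisfies
$$w*f\asymp f,\qquad f(x)\gtrsim w(x-y)f(y).\tag{10}$$
Let
$$k(x):=\min\{1,(1+|x|)/L\}\,w(x),\qquad c_0:=\min\{r,1\}/2.$$
Then $w/L\le k\le w$ and $\|k\|_1\lesssim L^{-c_0}$. Since $k(y)\lesssim k(x)$ for $|y|\ge|x|/2$, we also have $k*k\lesssim\|k\|_1k$. Hence, for any given $\Lambda$ and large $\kappa_0$,
$$\sum_{j\ge1}(\Lambda k)^{*j}\le2\Lambda k.\tag{11}$$
Convolution estimates of this kind go back to Chover et al. [3].

Fix a cutoff $0\le\chi\le1$ that equals 1 on $[-1/2,1/2]^d$, vanishes outside $[-1,1]^d$, and satisfies $|\Phi_\chi(t)|\lesssim e^{-c|t|^{1/2}}$. A Gevrey cutoff has these properties. Part (iii) of the first lemma says that multiplying a mixing measure by a wide cutoff nearly commutes with convolution by $K$. The main error term involves the mixture only, so no deconvolution is needed.

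**Lemma 1** (i) *For $m\ge2$, all derivatives of $K$ of order at most $m$ are bounded by $m^{Cm}w$.*

(ii) *For every finite signed measure $\mu$ and every derivative $\partial^\beta$ of order at most $d$,*
$$|\partial^\beta K*\mu|\le\Lambda\,w*|K*\mu|+n^{-2}w*|\mu|.$$

(iii) *If $\chi_0=\chi((\cdot-z)/L')$ with $L'\in\{L,2L\}$, then*
$$|K*(\chi_0\mu)-\chi_0\cdot(K*\mu)|\le\Lambda\,k*|K*\mu|+n^{-2}w*|\mu|.$$

*Proof* Let $\nu$ be the restriction of the Lévy measure of $K$ to $\{|x|>1\}$. Write $K=K^0*Q$, where $Q$ is compound Poisson with Lévy measure $\nu$. Then $\Phi_K=e^{-\psi}$, where
$$\psi(t)=\psi_0(t)+\int(1-e^{i\langle t,y\rangle})\,\mathrm d\nu(y).$$
The function $\psi_0$ is smooth, and each of its derivatives of order at least two is bounded. Since $|\Phi_Q|\ge e^{-2\|\nu\|}$, each derivative of $\Phi_{K^0}=e^{-\psi_0}$ is $O(e^{-c|t|^\gamma})$. Since $w\lesssim w*K^0$, we also have
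$$w*\nu\lesssim w*Q\lesssim w*K\lesssim w.\tag{12}$$

We use repeatedly that a function is bounded by $Cw$ times the sum of the $L^1$ norms of the derivatives of its Fourier transform up to order $\lceil d+r\rceil$. Applied to the derivatives of $K^0$ and combined with (12), this gives (i).

Let $\phi$ be a Schwartz function with $\Phi_\phi=1$ on $\{|t|\le1\}$ and $\Phi_\phi=0$ on $\{|t|\ge2\}$. Put $\phi_T(x):=T^d\phi(Tx)$, with $T:=(\log n)^{2/\gamma}$. Let $K^{(\omega)}(x):=e^{i\langle\omega,x\rangle}K(x)$, which is the convolution of the corresponding modulations of $K^0$ and $Q$. The same argument gives, for $|\omega|\le1$ and derivatives of order at most $d$,
$$|\partial^\beta(K^{(\omega)}-K^{(\omega)}*\phi_T)|\le n^{-3}w.\tag{13}$$
Since $|\partial^\beta\phi_T|\le\Lambda w$, the case $\omega=0$ yields (ii).

For $|\omega|\le(\log n)^4/L$, define $A_\omega$ by $\Phi_{A_\omega}(t)=\Phi_{\phi_{2T}}(t)\{\psi(t)-\psi(t+\omega)\}$. The part of $A_\omega$ coming from $\psi_0$ is bounded by $\Lambda|\omega|w\le\Lambda k$. The other part is $\phi_{2T}*[(e^{i\langle\omega,\cdot\rangle}-1)\nu]$. It is also bounded by $\Lambda k$, by (12) and the inequalities
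$$|e^{i\langle\omega,y\rangle}-1|\le\Lambda\min\{1,(1+|x|)/L\}(1+|x-y|),\qquad(1+|x|)|\phi_{2T}(x)|\le\Lambda w(x).$$
By (11), $B_\omega:=\sum_{j\ge1}A_\omega^{*j}/j!$ satisfies $|B_\omega|\le\Lambda k$. Taking Fourier transforms shows that $K^{(\omega)}*\phi_T=(K+B_\omega*K)*\phi_T$. By (13),
$$|K^{(\omega)}-K-B_\omega*K|\le\Lambda n^{-3}w.\tag{14}$$

Write $\chi_0(\theta)=\int e^{-i\langle\omega,\theta\rangle}\,\mathrm d\zeta(\omega)$. The measure $\zeta$ has bounded total variation, of which at most $n^{-3}$ lies in $\{|\omega|>(\log n)^4/L\}$. We have
$$K*(\chi_0\mu)(x)-\chi_0(x)(K*\mu)(x)=\int e^{-i\langle\omega,x\rangle}\,[(K^{(\omega)}-K)*\mu](x)\,\mathrm d\zeta(\omega).$$
Using (14) for small $\omega$, and $|K^{(\omega)}-K|\le2K$ otherwise, we obtain (iii). ∎

**Lemma 2** *Assume* (3)*. Let $W=z+[-l,l]^d$, for an integer $1\le l\le n$, and let $\eta^*$ be a measure on $W$ of mass at most one. With probability at least $\exp\{-\Lambda l^d\log(n+|z|)\}$, the restriction $\eta$ of the gamma process to $W$ satisfies*
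$$f_\eta\ge(1-C/n)f_{\eta^*}\ \text{ on }\mathbb R^d,\qquad\|\eta\|\le\|\eta^*\|+2/n.$$

*Proof* We match moments as in [8]. Let $m:=\lceil\log n\rceil$, and divide $W$ into cubes of side $1/\lceil m^{C}\rceil$, with $C$ large. By Carathéodory's theorem, on each cube we can replace $\eta^*$ by a measure with at most $m^d+1$ atoms and the same moments of order less than $m$. By Taylor's formula, Lemma 1(i) and (1), this changes $f_{\eta^*}$ by a factor $1+O(1/n)$, uniformly on $\mathbb R^d$.

Next divide $W$ into cubes of side $1/n$. Let $E_1,\dots,E_J$, with $J\le\Lambda l^d$, include all those carrying mass under the discrete measure, and call these masses $p_j$. Moving mass within such a cube again changes the mixture by a factor $1+O(1/n)$. It therefore suffices that $\eta(E_j)\in[p_j,p_j+1/(nJ)]$ for all $j$, and that the rest of $W$ have mass at most $1/n$.

These events are independent. A gamma density with shape $a\le\|\alpha\|$ is at least $c\,a\,x^{\|\alpha\|}$ on $(0,2]$, and $\alpha(E_j)\ge(n+|z|)^{-C}$. Each of the first $J$ events thus has probability at least $(n+|z|)^{-C}$. The last has probability at least $cn^{-\|\alpha\|}$. ∎

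The following lemma is deterministic. Its second step is a cutoff comparison modeled on Caccioppoli's inequality for elliptic equations.

**Lemma 3** *Let the data be arbitrary, and let $F_*$ be a probability measure on $[-n^{2q},n^{2q}]^d$. If $\kappa_0$ is large enough, every finite measure $\xi$ satisfying* (5) *satisfies* (7)*, with $\kappa$ depending only on $K,q,\kappa_0$.*

*Proof* By (5), $\xi\ne0$. We may assume that $\|\xi\|\le2$, since otherwise (7) is trivial. Put
$$f:=f_\xi,\qquad\mu:=F_*-\xi,\qquad g:=K*\mu=f_*-f,\qquad\bar g:=|g|+f/n,$$
so that $f+f_*\le2n\bar g$. For $z\in L\mathbb Z^d$, let $C_z:=z+[-L/2,L/2)^d$ and $\Omega_z:=w((\cdot-z)/L)$. Define
$$M_z:=\int\Omega_zf,\qquad M_z^*:=\int\Omega_zf_*,\qquad u_z:=\int\Omega_z\bar g,\qquad y_z^2:=M_z\int_{C_z}\frac{\bar g^2}f,$$
$$\pi_z:=L^{-d-r}M_z\Omega_z/f,\qquad\pi:=\sum_z\pi_z.$$
We have $\sum_zu_z\lesssim\|\bar g\|_1$ and, by the Cauchy–Schwarz inequality, $\int_{C_z}\bar g\lesssim y_z$. Moreover,
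$$\sum_z\Omega_z(x)\Omega_z(y)\lesssim w((x-y)/L)\le L^{d+r}w(x-y).$$
Together with (10), this gives
$$\pi\lesssim1,\qquad\int_{C_z}\pi f\lesssim L^{-r}M_z,\qquad f\lesssim M_z\lesssim L^{d+r}f\ \text{ on }C_z.\tag{15}$$
The last relation also holds for $f_*$ and $M_z^*$. In particular, $y_z\lesssim L^C(M_z+M_z^*)$, so $\sum_zy_z<\infty$.

Let $x_I$ be the center of the unit cube $I\subset C_z$. Call $I$ *dense* if $nP_n(I)>N_z$, and *sparse* otherwise. Taking $\xi'=\xi+P_n(I)\delta_{x_I}$ in (5) gives
$$nP_n(I)\{\log(1+cP_n(I)/f(x_I))-1\}\le N_z.$$
Hence
$$P_n(I)\lesssim f(x_I)\asymp\int_If\qquad\text{for every dense }I.\tag{16}$$
Put $s_I:=\Delta_I+P_n(I)1\{I\text{ is sparse}\}$.

*Step 1: localization.* Fix $z$, and let
$$\chi_z:=\chi((\cdot-z)/L),\qquad v:=K*(\chi_z\mu),\qquad U_j:=\{|x-z|\le jL\},\qquad\Theta:=L^{-d-r}u_z\Omega_z.$$
We claim that
$$|v-\chi_zg|\le\Lambda\{1_{U_8}\cdot k*(1_{U_8}\bar g)+\Theta\},\tag{17}$$
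$$|\partial^\beta v|\le\Lambda u_z\Omega_z\qquad\text{for derivatives of order }0,\dots,d.\tag{18}$$

The remainders in Lemma 1 are harmless. First, $n^{-2}w*|\mu|\lesssim n^{-1}w*\bar g\le k*\bar g$. Second, $|\mu|(W_z)\lesssim\int\Omega_z(f+f_*)\le2nu_z$, so that $n^{-2}w*|\chi_z\mu|\lesssim n^{-1}u_z\Omega_z\le\Theta$.

By Lemma 1(iii), $|v-\chi_zg|\le\Lambda k*\bar g$. For $x\in U_2$ and $y\notin U_4$, we have $k(x-y)\lesssim L^{-d-r}\Omega_z(y)$. Therefore, on $U_2$,
$$|v-\chi_zg|\le\Lambda\{k*(1_{U_4}\bar g)+\Theta\}.\tag{19}$$
Now apply Lemma 1(iii) to the measure $\chi_z\mu$, with $L'=2L$. That cutoff equals 1 on the support of $\chi_z\mu$ and vanishes outside $U_2$. Hence
$$1_{U_2^c}|v|\le\Lambda k*(1_{U_2^c}|v|)+\Lambda k*(1_{U_2}|v|)+C\Theta.$$
Iterate this inequality, using (11), the boundedness of $v$, and $w*\Omega_z\lesssim\Omega_z$. The result is
$$1_{U_2^c}|v|\le\Lambda\{k*(1_{U_2}|v|)+\Theta\}.$$
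Inserting (19) on the right and using $k*k\lesssim k$, we find that (19) holds on all of $\mathbb R^d$. Outside $U_8$ we have $k*(1_{U_4}\bar g)\lesssim\Theta$, which proves (17). It follows that
$$w*|v|\le\Lambda\{w*(1_{U_8}\bar g)+\Theta\}\le\Lambda u_z\Omega_z,$$
and Lemma 1(ii) gives (18).

*Step 2: the inequality in one window.* Let $\tau:=L^{-2d-r-1}$. The measure $\xi':=\xi+\tau\chi_z\mu$ is nonnegative and equals $\xi$ outside $W_z$. We have $f_{\xi'}=f+\tau v$, $v\ge-f$, and $\|\xi'\|-\|\xi\|=\tau\int v$. Since $\log(1+x)\ge x-\min\{x^2,|x|\}$ for $x\ge-1/2$, property (5) yields
$$\int\frac{vg}f\le\frac{N_z}{\tau n}+\Big|\int\frac vf\,\mathrm d(P_n-P_*)\Big|+\sum_{I\text{ sparse}}\int_I\frac{|v|}f\,\mathrm dP_n+\tau\sum_{I\text{ dense}}\int_I\frac{v^2}{f^2}\,\mathrm dP_n.\tag{20}$$
We multiply by $M_z$ and estimate each term. By Lemma 1(i), the derivatives of $f$ up to order $d$ are $O(f)$. Hence (18) gives
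$$M_z\|v/f\|_{C^d(I)}\le\Lambda L^{d+r}u_z\pi_z(x_I).$$
The second and third terms on the right of (20) thus contribute at most $\Lambda L^{d+r}u_ze_z$, where $e_z:=\sum_I\pi_z(x_I)s_I$. By (15), (16) and (18), the fourth contributes at most
$$\Lambda\tau L^{d+r}u_z^2\sum_I\pi_z(x_I)\Omega_z(x_I)\le\Lambda u_z^2/L.$$

On the left of (20), we replace $v$ by $\chi_zg$. For any function $h$,
$$(k*h)^2\le(k*f)\cdot k*(h^2/f)\lesssim f\cdot k*(h^2/f).$$
Convolution by $k$ therefore has norm $O(\|k\|_1^{1/2})$ on $L^2(1/f)$. Let $t_z:=\int\pi_z\bar g$. Since $M_z\asymp M_{z'}$ for $|z-z'|\le8L$, (17) gives
$$M_z\int\frac{|v-\chi_zg|\,|g|}f\le\Lambda\Big\{L^{-c_0/2}\sum_{|z'-z|\le8L}y_{z'}^2+u_zt_z\Big\}.$$
Finally, $y_z^2\le2M_z\int\chi_zg^2/f+4M_z/n^2$. With $\rho_z:=L^2N_z/(\tau n)$, we conclude that
$$y_z^2\le\Lambda\Big\{\frac{M_z\rho_z}{L^2}+L^{-c_0/2}\sum_{|z'-z|\le8L}y_{z'}^2+u_zt_z+\frac{u_z^2}L+L^{d+r}u_ze_z\Big\}.\tag{21}$$

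*Step 3: summation.* Windows of very small mass must be discounted. Define
$$\lambda_z:=\min\{1,M_z/\rho_z\},\qquad h_z:=\min\{M_z^*,(M_z^*\rho_z)^{1/2}\},$$
$$R:=\sum_zh_z+\sum_Is_I+\big|\|\xi\|-1\big|+\frac1n,\qquad Y:=R+\sum_z\lambda_zy_z<\infty.$$
We have $\lambda_z\asymp\lambda_{z'}$ for $|z-z'|\le8L$. Since $M_z\le M_z^*+u_z$,
$$\lambda_z(M_z\rho_z)^{1/2}\le\min\{M_z,(M_z\rho_z)^{1/2}\}\le h_z+u_z.\tag{22}$$

Suppose that $\lambda_z<1$, that is, $M_z<\rho_z$. Then (22) gives $M_z\le h_z+u_z$. Also, by (6) and (16),
$$P_*(C_z)\le P_n(C_z)+\sum_{I\subset C_z}\Delta_I\lesssim\rho_z+\sum_{I\subset C_z}s_I.$$
Since $P_*(C_z)\lesssim M_z^*$ and $\min\{M_z^*,\rho_z\}\le h_z$, it follows that
$$\sum_{z:\lambda_z<1}P_*(C_z)\lesssim R.\tag{23}$$

We have $\|g\|_1=2\int g_++\|\xi\|-1$ and $g_+\le f_*$. Use $\int_{C_z}\bar g\lesssim y_z$ where $\lambda_z=1$, and (23) elsewhere. This gives
$$\sum_zu_z\lesssim\|\bar g\|_1\lesssim Y.\tag{24}$$

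Next we bound $\sum_zt_z=\int\pi\bar g$, which measures the long-range interaction. If $\lambda_z=1$, then by (15),
$$\int_{C_z}\pi\bar g\le\Big(\int_{C_z}\pi^2f\Big)^{1/2}\Big(\int_{C_z}\frac{\bar g^2}f\Big)^{1/2}\lesssim L^{-r/2}y_z.$$
If $\lambda_z<1$, then $\bar g\le f_*+2f$ gives
$$\int_{C_z}\pi\bar g\lesssim P_*(C_z)+L^{-r}(h_z+u_z).$$
Hence $\sum_zt_z\lesssim L^{-r/2}Y+R$. In addition, $\sum_ze_z\lesssim R$, because $\pi\lesssim1$.

Take square roots in (21), multiply by $\lambda_z$, and sum over $z$. By (22), (24) and the Cauchy–Schwarz inequality,
$$Y\le\Lambda\{L^{-c_0/4}Y+(L^{d+r}YR)^{1/2}\}.$$
For large $\kappa_0$, the first term is at most $Y/2$. Thus $\|g\|_1\lesssim Y\le\Lambda L^{d+r}R$.

It remains to estimate $R$. For a sparse cube $I\subset C_z$,
$$P_n(I)\le\Delta_I+\min\{P_*(I),N_z/n\}\le\Delta_I+Ch_z.$$
So $\sum_Is_I\lesssim\sum_I\Delta_I+L^d\sum_zh_z$. Fix a large constant $q'$. For $|z|\le n^{q'}$, the quantity $n\rho_z$ is at most a power of $\log n$. By (15) for $f_*$, the corresponding $h_z$ sum to at most a power of $\log n$ times $V_n(f_*)$. For the remaining $z$, the support condition on $F_*$ gives
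$$\sum_{|z|>n^{q'}}M_z^*\lesssim L^rP_*(|x|>n^{q'}/2)\le1/n.$$
Since $V_n(f_*)\gtrsim n^{-1/2}$, this proves (7). ∎

The last two lemmas are applications of standard methods.

**Lemma 4** *There are an integer $J$ and a constant $c>0$, depending only on $K$, with the following property. Let $F_\circ$ be a probability measure, and let $\theta_j$ be finitely many distinct points of $J\mathbb Z^d$. Let $U$ be the union of the cubes of side $J$ centered at these points. Suppose that*
$$0\le a_j\le c\max\{1/n,(f_{F_\circ}(\theta_j)/n)^{1/2}\},\qquad S:=\sum_ja_j\le1/2.$$
*With $e$ the first coordinate vector, put $F_\omega:=(1-S)F_\circ+\sum_ja_j\delta_{\theta_j+\omega_je}$, for $\omega_j\in\{0,1\}$. Over the densities $f_{F_\omega}$, the minimax $L^1$ risk is $\gtrsim S$, and the minimax Hellinger risk is $\gtrsim S/\max_\omega(\int_Uf_{F_\omega})^{1/2}$.*

*Proof* Let $D:=K(\cdot-e)-K$. Choose $J$ so that $\{|x|<J/2\}$ carries at least three quarters of $\|D\|_1$. By the triangle inequality,
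$$\int_U|f_{F_\omega}-f_{F_{\omega'}}|\ge\tfrac12\|D\|_1\sum_ja_j|\omega_j-\omega_j'|.$$
The left side is at most $2d_{\mathrm H}(f_{F_\omega},f_{F_{\omega'}})\max_\omega(\int_Uf_{F_\omega})^{1/2}$.

If $\omega$ and $\omega'$ differ only at $j$, then $|D|\lesssim w$ and (10) give
$$d_{\mathrm H}^2(f_{F_\omega},f_{F_{\omega'}})\lesssim\min\{a_j,a_j^2/f_{F_\circ}(\theta_j)\}.$$
For small $c$, the laws of the two samples are therefore within total variation $1/2$. Under this condition, Assouad's lemma (see Tsybakov [21]) states that a separation of at least $\sum_jb_j|\omega_j-\omega_j'|$ in a metric implies a minimax risk of at least $\sum_jb_j/8$. Both assertions follow. ∎

**Lemma 5** *Assume* (B)*, let $\sigma$ have a prior on a fixed finite set, and let $m\ge(\log n)^2$. Let $E$ be an event on which $\int\prod_i(f_{F,\sigma}/f_0)(X_i)\,\mathrm d\Pi\ge e^{-m}$. Let $\mathscr B$ be the set of pairs $(F,\sigma)$ such that $F$ gives mass at least $1-1/n$ to $\lceil2m\rceil$ points and $d_{\mathrm H}(f_{F,\sigma},f_0)\le Cm/\sqrt n$. For $C$ large,*
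$$\mathbb E_{f_0}[1_E\,\Pi(\mathscr B^c\mid X_1,\dots,X_n)]\lesssim e^{-m}.$$

*Proof* We use the stick-breaking sieve of Shen et al. [20]. With $H:=\lceil2m\rceil$, the mass left after $H$ sticks exceeds $1/n$ with probability at most $(e\|\alpha\|\log n/H)^H\le e^{-2m}$. By (B), the first $H$ atoms lie in $\{|\theta|\le e^{C'm}\}$ except with probability $e^{-2m}$, for a suitable $C'$.

The resulting sieve is covered by $e^{O(m^2)}$ balls of $L^1$ radius $O(1/n)$, hence of Hellinger radius $O(n^{-1/2})$. A Hellinger ball of radius at most $\epsilon/2$, centered at distance at least $\epsilon$ from $f_0$, can be tested against $f_0$ with both errors at most $e^{-cn\epsilon^2}$; see Ghosal et al. [7, Sect. 7]. Take the maximum of these tests, with $\epsilon$ a large multiple of $m/\sqrt n$. Both its errors are at most $e^{-2m}$. Fubini's theorem and the lower bound on $E$ complete the proof. ∎

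## References

1. Baraud, Y.: From robust tests to Bayes-like posterior distributions. Probab. Theory Relat. Fields **188**, 159–234 (2024)
2. Castillo, I.: On Bayesian supremum norm contraction rates. Ann. Stat. **42**, 2058–2091 (2014)
3. Chover, J., Ney, P., Wainger, S.: Functions of probability measures. J. Anal. Math. **26**, 255–302 (1973)
4. Devroye, L., Györfi, L.: Nonparametric Density Estimation: The $L_1$ View. Wiley, New York (1985)
5. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer, New York (2001)
6. Ferguson, T.S.: Bayesian density estimation by mixtures of normal distributions. In: Rizvi, M.H., Rustagi, J.S., Siegmund, D. (eds.) Recent Advances in Statistics, pp. 287–302. Academic, New York (1983)
7. Ghosal, S., Ghosh, J.K., van der Vaart, A.W.: Convergence rates of posterior distributions. Ann. Stat. **28**, 500–531 (2000)
8. Ghosal, S., van der Vaart, A.W.: Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann. Stat. **29**, 1233–1263 (2001)
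9. Giné, E., Nickl, R.: Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. Ann. Stat. **39**, 2883–2911 (2011)
10. Grosswald, E.: The Student $t$-distribution of any degree of freedom is infinitely divisible. Z. Wahrsch. Verw. Gebiete **36**, 103–109 (1976)
11. Hoffmann, M., Rousseau, J., Schmidt-Hieber, J.: On adaptive posterior concentration rates. Ann. Stat. **43**, 2259–2295 (2015)
12. Kleijn, B.J.K., van der Vaart, A.W.: Misspecification in infinite-dimensional Bayesian statistics. Ann. Stat. **34**, 837–877 (2006)
13. Lo, A.Y.: On a class of Bayesian nonparametric estimates: I. Density estimates. Ann. Stat. **12**, 351–357 (1984)
14. Lo, A.Y., Weng, C.-S.: On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. Ann. Inst. Stat. Math. **41**, 227–245 (1989)
15. Ma, Y., Wu, Y., Yang, P.: On the best approximation by finite Gaussian mixtures. arXiv:2404.08913 (2024)
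16. Naulet, Z., Rousseau, J.: Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536 (2016)
17. Nguyen, H.D., Nguyen, T., Westerhout, J., Guo, X.: Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612 (2025)
18. Scricciolo, C.: Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. Bayesian Anal. **9**, 475–520 (2014)
19. Scricciolo, C.: Rates for Bayesian estimation of location-scale mixtures of super-smooth densities. In: Alleva, G., Giommi, A. (eds.) Topics in Theoretical and Applied Statistics. Springer, Cham (2016). doi:10.1007/978-3-319-27274-0_5
20. Shen, W., Tokdar, S.T., Ghosal, S.: Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. Biometrika **100**, 623–640 (2013)
21. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
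22. Yatracos, Y.G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Stat. **13**, 768–774 (1985)
23. Zhang, C.-H.: Generalized maximum likelihood estimation of normal mixture densities. Stat. Sin. **19**, 1297–1318 (2009)
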